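# The point-to-point connection problem for all choices of terminals – recurrences and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the point-to-point connection problem, $p$ source–destination pairs of a directed network with $n$ nodes and positive arc costs must be connected at least cost. Natu and Fang proposed a recurrence that tabulates a value for each of the $n^{2p}$ choices of pairs, but it is not exact for $p\ge3$. We ask how wrong their table can be, and what the correct table costs. For every $p\ge2$, the worst-case ratio of the recurrence, iterated sufficiently often, is exactly $2-2/p$. One additional rule makes it exact and, for fixed $p$, yields all $n^{2p}$ optima in $O(n^{2p+1+\lfloor p/4\rfloor})$ time. For $p\ge3$ this is below the Feldman–Ruhl bound for a single instance. Among pure $(\min,+)$ dynamic programs our bound is optimal for $p\le4$. For large $p$, every such program for the table has size $\Omega(n^{(2+\gamma)p})$, where $\gamma>0$ is an absolute constant.

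*Keywords:* Point-to-point connection problem; Directed Steiner network; Dynamic programming; Worst-case ratio; Lower bounds

## 1. Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes and a positive cost $c_e$ on each arc. An *instance* $I$ is a list of $p$ pairs $(u_1,v_1),\dots,(u_p,v_p)$ of nodes, called its *terminals*. A *solution* is an arc set containing a path from the source $u_i$ to the destination $v_i$ for every $i$. We write $F(I)$ for the least cost of a solution, and call the collection of all $n^{2p}$ values $F(I)$ the *table*. For $p=1$ it is the distance matrix. Throughout, constants in time and size bounds may depend on $p$.

Computing one value $F(I)$ is the point-to-point connection problem, also called the directed Steiner network problem. For $p=2$, Li et al. [13] solved it in $O(n^5)$ time, and Natu and Fang [14] in $O(|E|n+n^2\log n)$ time. Natu and Fang also gave an $O(n^{3p+2})$ recurrence over all instances, claimed its correctness for $p=3$, and conjectured it for larger $p$. Feldman and Ruhl [4] reported a counterexample, and solved a single instance by a token game in $O(|E|n^{4p-2}+n^{4p-1}\log n)$ time. This is the best published bound for general $p$ known to us. Feldmann and Marx [5] obtained another $n^{O(p)}$ algorithm from a bound on the cutwidth of minimal solutions. Under the Exponential Time Hypothesis a single instance cannot be solved in time $f(p)n^{o(p)}$ [3], but this does not show that the table costs more than its size.

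We take up two questions about the table. The first is what the recurrence of [14] actually computes. We show that, with enough iterations, it is a $(2-2/p)$-approximation and no better. The second is how much work the correct table needs. We compute it in $O(n^{2p+1+\lfloor p/4\rfloor})$ time. For three pairs this is $O(n^7)$ for all $n^6$ instances, against $O(|E|n^{10}+n^{11}\log n)$ for one instance in [4].

We also prove unconditional lower bounds for pure dynamic programs, which use only minima and sums. In this model the best exponents for $p=1,2,3,4$ are $3,5,7,10$, and the best exponent in general is $2p+\Theta(p)$. In particular, the $O(n)$ work per entry of the Floyd–Warshall algorithm is attainable in this model exactly when $p\le3$.

Our additional rule removes an ear from a solution. It is related to the reversal arcs of [14] and the flip moves of [4]. Ear decompositions are also used in the exponential-time algorithm of Jabal Ameli et al. [7]. Our counting argument adapts the parse-tree method of Jerrum and Snir [8], in the form that Komarath et al. [12] used for pattern graphs. The cubic lower bound for $p=1$ is classical for circuits; see Jukna [9]. Kluk and Nederlof [10] bound pure dynamic programs for other connectivity problems in terms of pathwidth.

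Section 2 describes how solutions decompose. Section 3 analyses the recurrence of Natu and Fang, and Section 4 gives the exact algorithm. The lower bounds are in Section 5, and Section 6 contains closing remarks.

## 2. The structure of an optimal solution

We identify an arc set $H$ with the digraph on the ends of its arcs, and write $c(H)$ for its cost. The distance from $x$ to $y$ in $G$ is $C^*(x,y)$. Terminals may coincide, and a pair with $u_i=v_i$ is *trivial*. A solution is *minimal* if no proper subset is a solution. Each arc of a minimal solution is *indispensable* for some pair, meaning that it lies on every path of that pair in the solution.

We use two operations on instances.

A *split* of $I$ chooses a cut node $a_i$ for each $i$. One of $(u_i,a_i)$ and $(a_i,v_i)$ becomes the $i$th pair of an instance $I'$, and the other becomes the $i$th pair of $I''$. A cut node is *new* if it is not a terminal of $I$. Solutions of $I'$ and $I''$ together solve $I$, so
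$$F(I)\le F(I')+F(I''). \tag{1}$$

For the second operation, let $Z=(z_0,\dots,z_k)$ be a walk. *Mark* some sources with positions $\alpha_i$ such that $u_i=z_{\alpha_i}$, and some destinations with positions $\beta_i$ such that $v_i=z_{\beta_i}$. A pair is *inner* if both its ends are marked and $\alpha_i\le\beta_i$. The *reduced instance* $I/Z$ replaces each inner pair by $(u_i,u_i)$. In every other pair it replaces a marked source by $z_k$ and a marked destination by $z_0$. A solution of $I/Z$ together with $Z$ solves $I$, so
$$F(I)\le c(Z)+F(I/Z). \tag{2}$$
Unlike a split, a reduction can shorten a pair at both ends at once.

An *ear* of a strongly connected digraph $H$ is a path, or a cycle with a distinguished end node, with two properties. Its interior nodes meet no other arcs of $H$, and deleting its arcs and interior nodes leaves a strongly connected digraph.

**Lemma 1.** *A nonempty strongly connected arc set $H$ that is not a cycle has two ears with disjoint interiors.*

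**Proof.** Any cycle of $H$ can be grown into $H$ by adding ears one at a time [2, Section 5.3]. Let $Z$ be the last ear in such a sequence. A cycle through an arc of $Z$ contains all of $Z$. Start a second sequence from such a cycle and take its last ear. □

From now on, let $r=\lfloor p/4\rfloor+1$.

**Theorem 2 (Decomposition Theorem).** *Let $H$ be a minimal solution of $I$ that has at least two arcs and is not strongly connected. Then $H$ can be partitioned into nonempty sets $H'$ and $H''$ that solve the two parts of a split of $I$ with at most $r$ distinct new nodes.*

**Proof.** Suppose that some node $x$ has no entering arc. Let $H'$ consist of one arc $x\to y$. Every path using this arc begins with it, so $y$ is the only new node needed. A node with no leaving arc is handled symmetrically.

Call a strong component *initial* if no arc enters it, and *final* if no arc leaves it. We may now assume that each such component contains an arc. Let $C$ be initial, with $k$ leaving arcs, and take for $H'$ the arcs inside $C$. A path that meets $C$ starts there and leaves at most once. Cutting it at its last node in $C$ gives a split with at most $k$ new nodes. Final components are symmetric. We may therefore assume that at least $r+1$ arcs leave each initial component and at least $r+1$ arcs enter each final component.

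*Case 1: there are two initial components $C_1,C_2$ and two final components $D_1,D_2$.* Let $C_a$ choose, for each arc leaving it, a pair for which that arc is indispensable. These pairs are distinct and have their sources in $C_a$. Let $D_b$ do the same for its entering arcs. A pair is chosen by at most one $C_a$ and at most one $D_b$.

For given $a$ and $b$, at most one pair is chosen by both $C_a$ and $D_b$. If there were two, the first could travel from $C_a$ to $D_b$ along the path of the second, avoiding its indispensable arc out of $C_a$. Counting choices gives $4(r+1)\le p+4$, contrary to the definition of $r$.

*Case 2: otherwise.* By symmetry, assume that $C$ is the only initial component, so that every node is reachable from $C$. Let $k\ge r+1$ arcs leave $C$. For each such arc $e$, let $R_e$ be the set of nodes unreachable from $C$ in $H-e$, and let $\ell_e$ be the number of arcs leaving $R_e$. No arc other than $e$ enters $R_e$. The sets $R_e$ avoid $C$, and they are pairwise disjoint because a path leaves $C$ only once.

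Let $H'$ consist of $e$ and the arcs with tail in $R_e$. Its complement contains the arcs inside $C$. There are three kinds of pairs.

- If both ends lie outside $R_e$, the pair has a path avoiding $H'$. Indeed, a path that uses $H'$ uses $e$, so it starts in $C$. The destination is then reachable in $H-e$, by a path that cannot enter $R_e$.
- If only the destination lies in $R_e$, the path lies in $H'$ exactly from $e$ onwards. We cut it at the tail of $e$.
- If the source lies in $R_e$, the path cannot use $e$. Either it stays in $R_e$, or it leaves once and we cut it at the head of the leaving arc.

This gives a split with at most $1+\ell_e$ new nodes.

By minimality these paths cover $H$. Only paths of the third kind leave $R_e$, so at least $\ell_e$ pairs have their source in $R_e$. Likewise, at least $k$ pairs have their source in $C$. Hence $\sum_e(1+\ell_e)\le p$. Since $p<4r\le(r+1)^2$, some $e$ satisfies $1+\ell_e\le p/k<r+1$. □

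## 3. The recurrence of Natu and Fang

### 3.1. Derivations

In our notation, the boundary condition of [14, Section 4] is
$$\Phi_1(I)=\min_{Y\subseteq\{1,\dots,p\},\ x,y\in V}\Big\{C^*(x,y)+\sum_{i\in Y}\big(C^*(u_i,x)+C^*(y,v_i)\big)+\sum_{i\notin Y}C^*(u_i,v_i)\Big\}.$$
For $m\ge2$, the value $\Phi_m(I)$ is the minimum of $\Phi_{m-1}(I)$ and of all sums $\Phi_j(I')+\Phi_{m-j}(I'')$, taken over splits of $I$ and $1\le j<m$. By (1), $\Phi_m\ge F$.

An instance is *elementary of cost $0$* if all its pairs are trivial. It is *elementary of cost $c_e$* if each pair is trivial or equal to the arc $e$. A *derivation* of $I$ is a binary tree of splits with $I$ at the root and elementary instances at the leaves. Leaves of the second type are *labelled* by their arcs. The cost of a derivation is the sum of the costs of its leaves.

If one part of a split has only trivial pairs, the other part is the original instance, and the split can be omitted. Hence a derivation with at most $m$ labelled leaves costs at least $\Phi_m(I)$.

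To *strip along a walk $W$* is to move some sources forwards and some destinations backwards along subwalks of $W$, with no pair changed at both ends. This is a split. The part removed has a derivation with at most one labelled leaf for each arc of $W$, obtained by splitting off these arcs in order. We say that the stripping costs $c(W)$.

Stripping along the shortest paths in the formula for $\Phi_1$, and then using induction on $m$, shows that $I$ has a derivation of cost at most $\Phi_m(I)$ whenever this value is finite.

The next lemma imitates a reduction by splits. We write $Z[s,t]$ for the subwalk between positions $s$ and $t$.

**Lemma 3.** *Suppose that the marked destinations on $Z=(z_0,\dots,z_k)$ occupy at most $\sigma$ positive positions, where $\sigma\ge1$. Then strippings of total cost at most $(2-1/\sigma)c(Z)$ transform $I$ into $I/Z$. They use each step of $Z$ at most twice.*

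**Proof.** If no positive position is occupied, only sources have to move, and one stripping along $Z$ suffices. Otherwise let $w$ be the largest occupied position. The occupied positions cut $Z[0,w]$ into at most $\sigma$ pieces. Let $Z[s,t]$ be the most expensive one, so that every $\beta_i$ is at most $s$ or at least $t$. Perform four strippings.

1. Along $Z[0,s]$, move each destination with $\beta_i\le s$ to position $\alpha_i$ if its pair is inner, and to $0$ otherwise.
2. Along $Z[t,w]$, move each destination with $\beta_i\ge t$ to $\max(t,\alpha_i)$ if its pair is inner, and to $t$ otherwise.
3. Along $Z[0,t]$, move the destinations from step 2 to their final positions, $\alpha_i$ or $0$, if they are not there yet. At the same time, move to $t$ each marked source of a non-inner pair with $\alpha_i<t$.
4. Along $Z[t,k]$, move the marked sources of non-inner pairs to $k$.

Step 3 changes no pair at both ends, because a pair with $\alpha_i<t\le\beta_i$ is inner. The result is $I/Z$, and the total cost is
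$$c(Z)+c(Z[0,w])-c(Z[s,t])\le c(Z)+(1-1/\sigma)\,c(Z[0,w]).\qquad\square$$

### 3.2. The worst-case ratio

**Theorem 4.** *Let $p\ge2$.*

(a) *If $m\ge2p(n-1)$, then $F(I)\le\Phi_m(I)\le(2-2/p)F(I)$ for every instance $I$.*

(b) *For every $\varepsilon>0$ there is an instance on a directed cycle with $2p$ nodes such that $F(I)\le p(1+\varepsilon)$, while $\Phi_m(I)\ge2p-2$ for all $m$.*

**Proof.** (a) We show that for every solution $H$ of $I$ there is a derivation of cost at most $(2-2/p)c(H)$ with at most $2|H|$ labelled leaves. This suffices, since an optimal solution has at most $p(n-1)$ arcs.

We use induction on $|H|$, and may assume that $H$ is minimal. If $|H|\le1$, then $I$ is elementary. If $|H|\ge2$ and $H$ is not strongly connected, apply the induction hypothesis to both parts in Theorem 2. Two cases remain.

*Case 1: $H$ is strongly connected and is not a cycle.* By Lemma 1, some ear $Z$ has at most $\lfloor p/2\rfloor$ destinations in its interior. Mark the ends of nontrivial pairs in that interior. The rest of $H$ is strongly connected and solves $I/Z$. Apply Lemma 3 with $\sigma=\lfloor p/2\rfloor$, followed by the induction hypothesis.

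*Case 2: $H$ is a cycle.* Let the nontrivial pairs have $q$ distinct destinations. Then $q\ge2$, since the arc leaving a sole destination could be deleted. These destinations cut $H$ into $q$ paths. Let $J$ be the most expensive one and let $Z$ be the complementary path, so that $c(Z)\le(1-1/q)c(H)$.

Mark all ends of nontrivial pairs on $Z$. The destinations occupy $q-1$ positive positions. Every nontrivial pair of $I/Z$ is connected along $J$, so Lemma 3 and one stripping along $J$ give a derivation. Its cost is at most
$$c(H)+\frac{q-2}{q-1}\,c(Z)\le\Big(2-\frac2q\Big)c(H)\le\Big(2-\frac2p\Big)c(H).$$

(b) Take the cycle $v_1,u_1,v_2,u_2,\dots,v_p,u_p$. Give each arc $v_i\to u_i$ cost $\varepsilon$, and each arc $h_i=(u_i\to v_{i+1})$ cost $1$, with indices modulo $p$. The whole cycle is a solution of cost $p(1+\varepsilon)$.

By induction on the tree, a derivation assigns to each pair a sequence of distinct leaves whose labels form a walk connecting the pair. Moreover, the members of this sequence below any one tree node are consecutive. In our instance every such walk uses all of $h_1,\dots,h_p$.

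Suppose that three arcs $h_i,h_j,h_k$, with $i<j<k$, label only one leaf each. The sequences of pairs $i$, $j$ and $k$ meet these leaves in the orders $(i,j,k)$, $(j,k,i)$ and $(k,i,j)$. So each of the three leaves lies between the other two in some sequence. But some node of a binary tree has exactly two of the three leaves below it, which contradicts consecutiveness.

Hence all but at most two of the arcs $h_i$ label two or more leaves, and every derivation costs at least $2p-2$. □

Natu and Fang stop at $m=\lfloor p(n-1)/2\rfloor$. Part (a) uses about four times as many iterations, which does not change the order of the running time. Part (b) applies to both choices.

## 4. An exact dynamic programming algorithm

The loss in Theorem 4 comes entirely from imitating (2) by splits. We now admit (2) as a rule, and use Theorem 2 to restrict the splits.

1. *States.* There is one state for each instance $I$.
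2. *Recurrence relations.* For each split with at most $r$ distinct new nodes, include the rule
$$\Psi(I)\leftarrow\Psi(I')+\Psi(I'').$$
For each sequence $w_0,\dots,w_{j-1}$ of distinct terminals and each node $w_j$, let $Z$ visit $w_0,\dots,w_j$ along shortest paths. For each marking at these $j+1$ positions, include the rule
$$\Psi(I)\leftarrow\sum_{l<j}C^*(w_l,w_{l+1})+\Psi(I/Z).$$
3. *Boundary conditions.* Each elementary instance may receive its cost.
4. *Output.* For each $I$, return the least value $\Psi(I)$ obtainable by finitely many applications of the rules, or $+\infty$ if there is none.

**Theorem 5.** *For every fixed $p$, this formulation computes all $n^{2p}$ values $F(I)$ in $O(n^{2p+1+\lfloor p/4\rfloor})$ time.*

**Proof.** Inequalities (1) and (2) give $\Psi\ge F$. For the converse we prove $\Psi(I)\le c(H)$ for every solution $H$, by induction on $|H|$. We may assume that $H$ is minimal. The boundary conditions cover $|H|\le1$, and Theorem 2 covers every larger $H$ that is not strongly connected.

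If $H$ is a cycle, list the terminals of nontrivial pairs in cyclic order as $w_0,\dots,w_{j-1}$. Mark them all and put $w_j=w_0$. Then $c(Z)\le c(H)$, and all pairs of $I/Z$ are trivial.

Otherwise take an ear of $H$. Its interior contains a terminal of a nontrivial pair, since otherwise the ear could be deleted. List these interior terminals in order as $w_0,\dots,w_{j-1}$, mark them, and let $w_j$ be the last node of the ear. Delete the arcs of the ear from $w_0$ onwards; they cost at least $c(Z)$. What remains is a strongly connected digraph containing $w_j$, together with a path from it to $w_0$. It solves $I/Z$, and the induction hypothesis applies.

Each state has $O(n^r)$ rules of the first kind and $O(n)$ of the second. The distances take $O(n^3)$ time. Every right-hand side is a sum of nonnegative terms, so the rules can be evaluated by Knuth's extension of Dijkstra's algorithm [11]. It repeatedly makes the smallest tentative value permanent, and evaluates a rule once all states on its right-hand side are permanent. Each rule is evaluated at most once. With Fibonacci heaps [6], the total time is $O(n^{2p+r}+n^{2p}\log n)=O(n^{2p+r})$. □

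## 5. Lower bounds

### 5.1. Pure dynamic programs

Let $G$ be the complete digraph on $n$ nodes. A *pure dynamic program* has finitely many states and rules. The rules have the forms $X\leftarrow0$, $X\leftarrow c_e$ and $X\leftarrow Y+Z$. They do not depend on the costs, and cyclic dependencies are allowed. A *parse tree* of a state expands it by rules until only zeros and arc costs remain. The value of the state is the least sum over its finite parse trees.

The program *computes the table* if every instance $I$ has a state whose value is $F(I)$ for all positive costs. Its *size* is its number of rules. The model includes constant-free $(\min,+)$ circuits and shortest path computations in product networks such as that of [14]. Section 4 gives a program of size $O(n^{2p+r})$, once we add states for the distances and break sums into binary ones.

A *pattern* is a digraph $Q$ connecting $p$ pairs with $2p$ distinct terminals. It is *rigid* if the following conditions hold.

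(i) Each source has exactly one leaving arc, and each destination has exactly one entering arc. Each nonterminal has both entering and leaving arcs, and no arc joins two terminals.

(ii) For any two consecutive arcs $x\to y\to z$, there is a pair all of whose connecting walks traverse these arcs in succession.

In particular, a rigid pattern is a minimal solution. Below, "connected set" and "adjacent" refer to the underlying undirected graph.

**Lemma 6.** *Let $Q$ be a fixed rigid pattern. Suppose that for every set $X$ of at most $k$ nonterminals there is a connected set $K$ of nonterminals, disjoint from $X$, that meets more than half of the arcs and is adjacent to all but at most $\rho$ terminals. Then every pure dynamic program computing the table has size $\Omega(n^{2p+k+1-\rho})$.*

**Proof.** Choose disjoint classes $V_x\subseteq V$ of size $\nu=\lfloor n/|V(Q)|\rfloor$, one for each node $x$ of $Q$. A *placement* $\varphi$ selects a node $\varphi(x)$ in each class, and so defines an instance $I_\varphi$.

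The arcs at the leaves of any parse tree for an instance contain a solution. Otherwise, making these arcs very cheap and giving all others cost $1$ would produce a value below the optimum. Now give the arcs of $\varphi(Q)$ cost $1$ and all others cost $|E(Q)|+1$. An optimal parse tree $\tau_\varphi$ for $I_\varphi$ then uses each arc of $\varphi(Q)$ exactly once, and no other arc.

Associate with each node of $\tau_\varphi$ the set $A\subseteq E(Q)$ of arcs whose images occur below it. Let $\partial A$ be the set of nodes that meet $A$ and either are terminals or meet an arc outside $A$. Call $A$ *large* if it contains more than half of the arcs and meets at least $2p-\rho$ terminals. The root is large and no leaf is. Choose a large $A$ whose children $B$ and $C$ are not large. We claim that
$$|\partial B\cup\partial C|\ge2p-\rho+k+1. \tag{3}$$

The set $\partial B\cup\partial C$ contains every terminal meeting $A$. Suppose that it has at most $k$ nonterminals, and take the corresponding set $K$. Since $K$ is connected and avoids $\partial B\cup\partial C$, the arcs meeting $K$ all lie in one of $B$, $C$ and $E(Q)\setminus A$. The last set is too small to contain them. Hence $B$ or $C$ is large, a contradiction. This proves (3).

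Record for $\varphi$ the sets $B,C$ and the rule applied at $A$. Suppose that $\psi$ has the same record. Replace the subtree for $B$ in $\tau_\varphi$ by the one in $\tau_\psi$. The result is again a parse tree for $I_\varphi$, so $\psi(B)\cup\varphi(E(Q)\setminus B)$ solves $I_\varphi$.

This solution has one copy of each arc of $Q$, and its paths project to walks in $Q$. By (ii), the copies of any two consecutive arcs are consecutive. Together with (i), this shows that all copies meeting a class $V_x$ use the same node, which is $\varphi(x)$ when $x$ is a terminal. Thus $\varphi$ and $\psi$ agree on $\partial B$, and likewise on $\partial C$.

By (3), there are at least $\nu^{2p+k+1-\rho}$ different records. Each rule occurs in at most $3^{|E(Q)|}$ of them. □

### 5.2. The case $p\le4$

We build patterns from a butterfly network. For $d,L\ge2$, index *wires* by the vectors $x\in\mathbb Z_d^L$. For $1\le j\le L$, *layer $j$* has one *hub* for each set of $d$ wires that agree outside coordinate $j$. A hub stands for two nodes joined by an arc. All arcs entering the hub enter its first node, and all arcs leaving it leave from its second.

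Wire $x$ is a path that starts at a node $b_x$, passes through its hubs in layers $2,\dots,L-1$, and ends at a node $f_x$. We call $b_x$ and $f_x$ *ports*. If $g$ and $h$ are the hubs of $x$ in layers $1$ and $L$, add a source $u_x$, a destination $v_x$, and the cycles
$$g\to u_x\to b_x\to g,\qquad h\to f_x\to v_x\to h.$$
A hub of layer $1$ or $L$, together with its $d$ cycles, is a *block*. Call the whole digraph $B(d,L)$.

Let $x'$ and $x''$ arise from $x$ by adding $1$ to the first and to the last coordinate, respectively. The *route* of $x$ is
$$u_{x'}\to b_{x'}\to g\to u_x\to b_x\rightsquigarrow f_x\to v_x\to h\to f_{x''}\to v_{x''},$$
where $\rightsquigarrow$ denotes wire $x$. Any two consecutive arcs of $B(d,L)$, including the arcs inside hubs, lie on a route.

A walk passes through the layers in order, and coordinate $j$ of its current wire can change only in layer $j$. This gives the following property.

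(∗) *A walk from the block of $g$ to the block of $h$ follows wire $x$ between the blocks. The same holds for a walk from the block of $g$ that ends with an arc of wire $x$, and for a walk to the block of $h$ that begins with such an arc.*

**Theorem 7.** *For every fixed $p$, a pure dynamic program computing the table has size $\Omega(n^{2p+1})$. For $p=4$ it has size $\Omega(n^{10})$. Hence the least sizes for $p=1,2,3,4$ are $\Theta(n^3)$, $\Theta(n^5)$, $\Theta(n^7)$ and $\Theta(n^{10})$.*

**Proof.** The pattern with arcs $u_i\to x$, $x\to y$ and $y\to v_i$ is rigid. Lemma 6 with $k=\rho=0$ and $K=\{x,y\}$ gives the first bound.

For $p=4$ take $B(2,2)$, with the ends of the four routes as pairs. By (∗), a walk from $u_{x'}$ to $v_{x''}$ uses wire $x$ and no other. It must therefore begin with $u_{x'},b_{x'},g$, contain $g,u_x,b_x,f_x,v_x,h$, and end with $h,f_{x''},v_{x''}$. So the pattern is rigid.

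With hubs viewed as single nodes, the nonterminals form an undirected cycle of length 12, and each terminal is adjacent to two of its nodes. Removing one node of this cycle leaves a path that is adjacent to all terminals and misses at most 3 of the 32 arcs. Lemma 6 applies with $k=1$ and $\rho=0$. The matching upper bounds come from Section 4. □

### 5.3. The case of large $p$

Start from $B(10,44)$, and let $\sigma(x)\in\{0,\dots,9\}$ be the coordinate sum of $x$ modulo 10. Subdivide wire $x$ by a new source $u_x^*$ between layers $3+2\sigma(x)$ and $4+2\sigma(x)$. Subdivide it by a new destination $v_x^*$ between layers $23+2\sigma(x)$ and $24+2\sigma(x)$. Every hub in layers $3,\dots,42$ is now adjacent to exactly one terminal. Call this digraph $Q_0$. The route of $x$ is covered by two overlapping *half-routes*, one from $u_{x'}$ to $v_x^*$ and one from $u_x^*$ to $v_{x''}$.

An *$N$-lift* of $Q_0$ replaces each node by $N$ copies, with hubs treated as single nodes, and each arc by a perfect matching between the copies of its ends. We take the ends of the lifted half-routes as pairs. There are $p=2\cdot10^{44}N$ pairs, and their terminals are distinct.

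**Lemma 8.** *Every lift of $Q_0$, with its hubs expanded into arcs, is rigid.*

**Proof.** Condition (i) is immediate. By (∗), every walk from $u_{x'}$ to $v_x^*$ in $Q_0$ begins with the part of the half-route up to and including the arc inside $g$. It also ends with the part from that arc onwards.

A lift of a walk is determined by its first node, and also by its last node. Hence every walk between the ends of a lifted half-route begins and ends with the corresponding parts of that lifted half-route. The two parts share an arc, so any two consecutive arcs of the half-route lie in one of them. Half-routes of the second type are symmetric. Finally, any two consecutive arcs of the lift lie on a lifted half-route. □

**Lemma 9.** *There is $\delta>0$ such that, for all large $N$, some $N$-lift of $Q_0$ satisfies the hypothesis of Lemma 6 with $k=\lfloor\delta N\rfloor$ and $\rho=0.98k$.*

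**Proof.** We treat hubs as single nodes, and regard a hub as deleted if either of its nodes is deleted. Choose the matchings independently and uniformly. Let $\Gamma$ be the undirected graph on the nonterminals of the lift, and let $\Delta$ be the maximum degree of $Q_0$.

(Part 1) We show that, with probability tending to one, the lift has the following properties for suitable constants $\xi,\delta_0>0$.

(E) Every set $U$ of at most half the nodes of $\Gamma$ has at least $\xi|U|$ edges to its complement in $\Gamma$.

(S) Every set $U$ of at most $\delta_0N$ nodes of the lift spans at most $\frac{41}{40}|U|$ arcs.

Amit and Linial [1] proved that (E) holds with probability tending to one for random lifts of any fixed connected graph with more edges than nodes. The graph $Q_0$ without its terminals is such a graph. Indeed, the butterfly is connected, and consecutive layers are joined by copies of $K_{10,10}$, subdivided by ports at the two ends of the network. Each copy loses at most a perfect matching and stays connected. Moreover, ports have degree 2 and hubs have degree at least 10.

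For (S), consider sets of size $j\le N/2$. There are at most $(e|V(Q_0)|N/j)^j$ of them, and at most $\Delta j$ arcs have their tail in a given one. Any $l$ specified arcs among these all have their head in the set with probability at most $(2j/N)^l$. Summing over the at most $2^{\Delta j}$ choices of arcs, the probability of a violation of size $j$ is at most $(A(j/N)^{1/40})^j$ for a constant $A$. If $A\delta_0^{1/40}\le1/2$, the sum over $1\le j\le\delta_0N$ tends to zero.

(Part 2) Fix a lift with (E) and (S). Let $X$ be a set of at most $\delta N$ nodes of $\Gamma$, with $\delta$ sufficiently small. By (E), a union of components of $\Gamma-X$ with at most half the nodes of $\Gamma$ has at most $\Delta|X|/\xi$ nodes. If every component were this small, adding components one at a time would produce a union violating the bound. Hence one component $K$ has more than half the nodes, and then it contains all but $O(|X|)$ of them. In particular, $K$ meets more than half of the arcs of the expanded pattern.

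Call a hub *dead* if it is outside $K$, and a terminal *lost* if it is not adjacent to $K$. Let $S$ be the set of dead hubs and $\theta$ the number of lost terminals. It remains to prove $\theta\le0.98|X|$.

A *link* is either an arc between two hubs, or a port together with its adjacent terminal. A link of the first kind has two *ends*. A link of the second kind has three: the hub adjacent to the terminal and the two hubs adjacent to the port, counted with multiplicity. For $S'\subseteq S$, let $w(S')$ be the sum of $j-1$ over the links having $j\ge2$ ends in $S'$.

Add to $S'$ the port and the terminal of each such link of the second kind. The resulting set $U$ has at most $|S'|+2w(S')$ nodes and spans at least $|U|+w(S')-|S'|$ arcs. Since $|U|=O(|X|)$, property (S) applies and gives
$$w(S')\le\tfrac{41}{38}|S'|\le1.1|S'|. \tag{4}$$

(Part 3) Let $\lambda$ count the ports in $X$ whose terminal is lost, and let $\mu$ count the other ports in $X$. Let $S_1$ consist of the dead hubs in layers $1,2,43,44$, and put $S_2=S\setminus S_1$.

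A lost terminal of type $u^*$ or $v^*$ has two neighbours in $S_2$, and each hub of $S_2$ is adjacent to only one terminal. Any other lost terminal either has its port in $X$ or belongs to a link with three ends in $S_1$. By (4),
$$\theta\le\lambda+\tfrac12w(S_1)+\tfrac12|S_2|\le\lambda+0.55|S|. \tag{5}$$

A hub in $S\setminus X$ has at least 10 edges in $\Gamma$, and none leads into $K$. Each of these edges gives a dead end of a link. If that link has no other dead end, then it is of the second kind, its port is in $X$, and its terminal is not lost. There are at most $\mu$ such links. The links with two or more dead ends have at most $2w(S)$ dead ends in total. Thus
$$10\,|S\setminus X|\le\mu+2.2|S|.$$
Combining this with (5), we obtain
$$|X|=\lambda+\mu+|S|-|S\setminus X|\ge\lambda+0.78|S|\ge\theta+0.23|S|.$$

Every lost terminal is adjacent to a dead hub, and a hub is adjacent to at most 10 terminals. So $|S|\ge\theta/10$, and therefore $|X|\ge1.023\,\theta$. This gives $\theta\le0.98|X|$. □

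**Theorem 10.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $p$, each pure dynamic program computing the table has size $\Omega(n^{(2+\gamma)p})$.*

**Proof.** Let $p_0=2\cdot10^{44}$ and $N=\lfloor p/p_0\rfloor$. Making the surplus pairs trivial turns a program for $p$ pairs into one for $p_0N$ pairs. Lemmas 6, 8 and 9 give a lower bound with exponent at least $(2p_0+0.02\delta)N$. For large $p$ this is at least $(2+\gamma)p$, where $\gamma=0.01\delta/p_0$. □

## 6. Remarks

1. For $p=3$ and $\varepsilon=1$, the instance in Theorem 4(b) is a directed 6-cycle with unit costs. Its optimum is 6. The recurrence returns at least 7, since it pays at least 4 for the arcs $h_i$ and must also use the other three arcs.
2. If some optimal solution is acyclic, the proof of Theorem 4(a) uses only Theorem 2. The recurrence of Natu and Fang, with the stated number of iterations, is then exact for every $p$.
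3. Theorems 5 and 10 show that the best exponent of a pure dynamic program for the table is $2p+\Theta(p)$. They do not determine the coefficient of $p$, and our $\gamma$ is extremely small. The first open case is $p=5$, where the exponent lies between 11 and 12.
4. The lower bounds concern the whole table and pure dynamic programs. They do not cover the cost of a single instance, or algorithms based on fast matrix multiplication.
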